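# From Legendre polynomials to sinusoids: the Mercer features of Sobolev kernels of all orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dependence patterns detected by HSIC-ANOVA indices are governed by the Mercer eigenfunctions $\phi_k$ of an unanchored Sobolev kernel of order $r$, under the uniform distribution. These are cosines for $r=1$. For $r\ge2$, Sarazin, Marrel, Da Veiga and Chabridon characterized them by a boundary value problem and observed that the first ones resemble Legendre polynomials. This paper describes $\phi_k$ as $k\to\infty$, uniformly in $r\in\{1,2,\dots,\infty\}$. Up to a sign and $o(1)$, its Legendre coefficients are the Bessel values $J_j\big((k-r)_+^2/4r\big)$. Its largest correlation with a sinusoid is $\big(1-2r\log r/(\pi^2k)\big)_++o(1)$. Hence, in $\mathrm L^2$, $\phi_k$ is asymptotically a Legendre polynomial exactly when $(k-r)_+=o(\sqrt r)$, and a sinusoid exactly when $r\log r=o(k)$. The limit of $\phi_k^2\,dx$ is identified whenever $r/k$ converges. For $r=\infty$, an equivalent of the eigenvalues and the first correction to the Legendre polynomials are obtained.

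**Résumé.** On décrit la $k$-ième fonction propre de Mercer du noyau de Sobolev non ancré d'ordre $r$, pour la loi uniforme, lorsque $k\to\infty$ et uniformément en $r$. Dans $\mathrm L^2$, elle s'approche d'un polynôme de Legendre si et seulement si $(k-r)_+=o(\sqrt r)$, et d'une sinusoïde si et seulement si $r\log r=o(k)$. Les deux transitions sont explicitées, et le noyau limite $r=\infty$ est inclus.

**2020 Mathematics Subject Classification.** 34L10, 34L20, 46E22, 47G10.

**Keywords and phrases:** Sobolev kernels, Mercer features, Legendre polynomials, uniform asymptotics, sensitivity analysis.

## 1. Introduction

### 1.1. Sobolev kernels in sensitivity analysis

The Hilbert-Schmidt independence criterion (HSIC) between an input and an output is a sum of squared covariances between transformed variables. On the input side, the transformations are the Mercer eigenfunctions of the chosen kernel and the weights are its eigenvalues. The HSIC-ANOVA decomposition [6] is implemented with the unanchored Sobolev kernels, so its interpretation depends on their Mercer expansions.

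### 1.2. Existing results on their Mercer features

These expansions were studied by Sarazin, Marrel, Da Veiga and Chabridon [15]. For $r=1$, the eigenfunctions are cosines. For any finite $r$, Theorem 6.3 of [15] turns the eigenvalue problem into a boundary value problem of order $2r$. This rules out polynomial eigenfunctions and leads to eigenvalue approximations for $r\in\{2,3\}$. The eigenfunctions computed in [15] are nevertheless very close to Legendre polynomials. That paper leaves this resemblance unexplained, and leaves open the Mercer expansion of the limit kernel $r=\infty$.

Related problems have been treated with one parameter frozen. At fixed order, high-index asymptotics belong to Birkhoff's classical theory. See [2] for clamped boundary conditions, [12] for non-separated ones and [17] for a recent discussion in connection with widths. At fixed index and growing order, the first clamped eigenvalue was analyzed by Böttcher and Widom [3], and the following eigenpairs by Katzav and Adda-Bedia [9]. The latter authors point out that many indices are covered by neither regime. Superexponential eigenvalue asymptotics are known for certain convolution kernels [16] and power series kernels [11]. Orthogonal polynomials also appear as eigenvectors of kernel matrices in the flat limit [1].

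### 1.3. Questions addressed in this work

None of these results describes the $k$-th feature when $k$ and $r$ are both free. Three questions arise.

- **(Q1)** Which features are close to Legendre polynomials, and how does the resemblance end?
- **(Q2)** Which features are close to sinusoids, as they all are for $r=1$?
- **(Q3)** How do the eigenvalues and eigenfunctions of the limit kernel behave?

We answer them asymptotically in $k$. The answers to (Q1) and (Q2) are uniform in $r$, with sharp thresholds and explicit transition profiles.

### 1.4. Organization of the document

- Section 2 gathers the classical material.
- Section 3 states the main results.
- Section 4 studies an auxiliary problem with free boundary conditions.
- Section 5 compares it with the Sobolev kernel and settles (Q3).
- Section 6 settles (Q1) and (Q2).

Section 7 concludes. The four longest proofs are placed in Appendix A.

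## 2. Basic reminders

This section fixes the notation for the kernels and for two reference bases. The unit interval is translated to $\mathcal X=[-\frac12,\frac12]$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, as well as all error terms between functions, refer to $\mathrm L^2(\mathcal X)$.

### 2.1. Sobolev kernels

Let $e_n(x)=B_n(x+\frac12)/n!$, where $B_n$ is the Bernoulli polynomial, and let $e_n=0$ for $n<0$. Then $e_n'=e_{n-1}$, $|e_n|\le4(2\pi)^{-n}$, and $\int e_n=0$ for $n\ge1$. The kernels are
$$K^r(x,x')=\sum_{n=0}^re_n(x)e_n(x')+\frac{(-1)^{r+1}}{(2r)!}B_{2r}(|x-x'|),\qquad K^\infty=\sum_{n\ge0}e_n\otimes e_n .$$
By [15, Theorem 3.3 and Section 8.1], $K^r$ reproduces the space $\mathcal H^r=\mathrm H^r(\mathcal X)$ with the norm
$$\|f\|_r^2=\sum_{j<r}M_j(f)^2+\|f^{(r)}\|^2,\qquad M_j(f)=\int_{\mathcal X}f^{(j)} .$$
For $r=\infty$, the last term is absent and $\mathcal H^\infty$ has the orthonormal basis (ONB) $(e_n)_{n\ge0}$.

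Let $T$ be the integral operator of $K^r$ on $\mathrm L^2(\mathcal X)$. Its eigenvalues are $\lambda_0\ge\lambda_1\ge\cdots$, with real orthonormal eigenfunctions $\phi_k$. The dependence on $r$ is left implicit. Note that $T\mathbf 1=\mathbf 1$ and that $T$ preserves parity.

### 2.2. Legendre polynomials

Let $P_n$ be the orthonormal Legendre polynomials on $\mathcal X$, with $P_n(\frac12)=\sqrt{2n+1}$. They satisfy
$$AP_n=n(n+1)P_n,\qquad Af:=-\big((\tfrac14-x^2)f'\big)' .$$
Put $I_n=\int(\frac14-x^2)^n=(n!)^2/(2n+1)!\ge4^{-n}/(2n+1)$, and let $\beta_n=(\frac14-x^2)^n/I_n$. Rodrigues' formula gives
$$\langle f,P_n\rangle=d_n\langle f^{(n)},\beta_n\rangle,\qquad d_n:=\frac{\sqrt{2n+1}\,I_n}{n!}=\frac{n!}{(2n)!\sqrt{2n+1}} .\tag{2.1}$$

### 2.3. The free problem

For finite $r$, let $(\psi_k)_{k\ge0}$ be an ONB of $\mathrm L^2(\mathcal X)$ such that
$$\langle f^{(r)},\psi_k^{(r)}\rangle=\mu_k\langle f,\psi_k\rangle\quad\text{for all }f\in\mathrm H^r,\qquad\mu_0\le\mu_1\le\cdots .\tag{2.2}$$
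For $k<r$, one has $\mu_k=0$ and we take $\psi_k=P_k$. For $r=\infty$, we take $\psi_k=P_k$ for all $k$. Signs are chosen so that $v_k:=\psi_k(\frac12)\ge0$.

The functions $u_k=\mu_k^{-1/2}\psi_k^{(r)}$, $k\ge r$, form an ONB of solutions of the clamped problem
$$(-1)^ru_k^{(2r)}=\mu_ku_k,\qquad u_k^{(j)}(\pm\tfrac12)=0\quad(j<r),$$
and $\psi_k=(-1)^r\mu_k^{-1/2}u_k^{(r)}$. It is classical that these positive eigenvalues are simple and that $u_k$ changes sign exactly $k-r$ times [14, Chapter IV]. Thus $\psi_k$ has the parity of $k$. For $k\ge r$, we write
$$m=k-r,\qquad\varepsilon=r/k,\qquad\xi_k=\mu_k^{1/(2r)},\qquad q_k=\mu_k/\mu_{k+1}.$$
One has
$$\pi m\le\xi_k\le\pi k,\qquad\|u_k^{(j)}\|\le\xi_k^j\quad(0\le j\le r).\tag{2.3}$$
The lower bound on $\xi_k$ compares clamped with periodic conditions. The upper bound uses the trial functions $\cos(\pi j(x+\frac12))$, $j\le k$. The last bound follows from the Plancherel identity and Hölder's inequality.

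The clamped Green function has diagonal $(\frac14-x^2)^{2r-1}/\big((2r-1)((r-1)!)^2\big)$, by [3, Eq. (5)]. Bounding $1/\mu_r$ by its trace and using $I_{2r-1}\le4^{-r}I_{r-1}$ gives
$$\frac1{\mu_r}\le\frac{d_{r-1}^2}{8r-4}.\tag{2.4}$$

## 3. Asymptotic identification of the Mercer features

This section states the results, first for all orders simultaneously and then, more precisely, for indices below the order.

### 3.1. Two transitions

Let $\mathcal S$ be the set of unit-norm functions $a\cos\omega x+b\sin\omega x$ with $\omega\ge0$. Let $J_j$ be the Bessel functions, and let $\vartheta_1,\vartheta_4$ be the Jacobi theta functions of nome $q$, normalized as in [13].

**Theorem 3.1.** *Let $k\to\infty$, while $r\in\{1,2,\dots,\infty\}$ depends on $k$ in an arbitrary way.*

**(a)** *Put $t=(k-r)_+^2/(4r)$, with $t=0$ if $r=\infty$. For a suitable sign of $\phi_k$, uniformly in $n\ge0$,*
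$$\boxed{\langle\phi_k,P_n\rangle=\begin{cases}J_{(k-n)/2}(t)+o(1)&\text{if }k-n\text{ is even},\\ o(1)&\text{otherwise.}\end{cases}}$$

**(b)** *With the positive part read as $0$ if $r=\infty$,*
$$\boxed{\sup_{s\in\mathcal S}|\langle\phi_k,s\rangle|=\Big(1-\frac{2r\log r}{\pi^2k}\Big)_++o(1).}$$

**(c)** *If $r/k\to\kappa\in[0,\infty]$, then $\phi_k^2\,dx$ converges weakly. The limit is the uniform law on $\mathcal X$ if $\kappa=0$, and the arcsine law if $\kappa\ge1$. If $0<\kappa<1$, it is the image of the uniform law on $(0,\pi)$ under*
$$X_q(\theta)=\frac{\vartheta_4(0)\,\vartheta_1'(\theta)}{2\,\vartheta_1'(0)\,\vartheta_4(\theta)},$$
*where $q$ is the unique solution in $(0,1)$ of*
$$4\sum_{d\ge1}(-1)^{d-1}\frac{d\,q^d}{1-q^d}=\frac1\kappa-1.\tag{3.1}$$

Since the dependence of $r$ on $k$ is arbitrary, the errors in (a) and (b) are uniform in $r$. The proof is completed in Section 6.

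**Corollary 3.2.** *Let $k\to\infty$. The distance from $\phi_k$ to $\{\pm P_n:n\ge0\}$ tends to $0$ if and only if $t\to0$. Its distance to $\mathcal S$ tends to $0$ if and only if $r\log r=o(k)$.*

*Proof.* For $t>0$, one has $\sum_jJ_j(t)^2=1$ with more than one non-zero term. Moreover $\sup_j|J_j(t)|\le t^{-1/3}$ by [10]. Thus $\sup_j|J_j(t)|\to1$ only if $t\to0$, and (a) applies. The second claim follows from (b). $\square$

**Remark 3.3.** If $(k-r)/\sqrt r\to\infty$ and $k\le2\pi^{-2}r\log r$, then $\phi_k$ is asymptotically orthogonal to every Legendre polynomial and to every sinusoid. This range cannot be seen by fixing either $r$ or $k-r$.

### 3.2. Indices below the order and the limit kernel

**Theorem 3.4.** *Let $r\in\{2,3,\dots,\infty\}$, and choose signs so that $\langle\phi_k,P_k\rangle\ge0$.*

**(a)** *For $k<r$, the eigenvalue $\lambda_k$ is simple and $\frac49d_k^2\le\lambda_k\le\frac{16}9d_k^2$.*

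**(b)** *For $1\le k\le r-3$, one has $\|\phi_k-P_k\|\le1/(4k^2)$.*

**(c)** *If $k\to\infty$ and $r-k\to\infty$, in particular if $k\to\infty$ and $r=\infty$, then*
$$\boxed{\lambda_k\sim\frac{(k!)^2}{(2k)!\,(2k+1)!},\qquad\phi_k=P_k+\frac{P_{k-2}-P_{k+2}}{384\,k^2}+o(k^{-2}).}$$

The proof is given in Section 5.2. The small non-zero correction in (c) is consistent with the two findings of [15]: the features look like Legendre polynomials but differ from them.

## 4. A matrix description of the free problem

The main tool is the matrix of the Legendre operator $A$ in the basis $(\psi_k)$. Section 4.1 expresses it exactly through the eigenvalues $\mu_k$, and Section 4.2 gives its local limits. Here $r$ is finite.

### 4.1. Exact identities

For $k\ge r$ and $l\ge0$, $l\ne k$, set
$$\tau_{kl}=\frac{\mu_k}{\mu_k-\mu_l},\qquad b_{kl}=\frac{\min(\mu_k,\mu_l)}{|\mu_k-\mu_l|},\qquad w_{kl}=\frac{\mu_k\mu_l}{(\mu_k-\mu_l)^2}=b_{kl}+b_{kl}^2 .$$
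Then $\tau_{kl}=\mathbf 1_{l<k}+\operatorname{sgn}(k-l)b_{kl}$. The numbers $b$ and $w$ are symmetric, and are taken to be zero when an index is below $r$. Congruences are modulo 2.

**Proposition 4.1.** *For $k\ge r$, one has $v_k=\sqrt{2r}$ and*
$$\tfrac12\psi_k'=\sum_{l\not\equiv k}v_kv_l\tau_{kl}\psi_l,\qquad x\psi_k'=(r-\tfrac12)\psi_k+\sum_{l\equiv k,\,l\ne k}v_kv_l\tau_{kl}\psi_l,\tag{4.1}$$
$$u_k'=4r\sum_{l\ge r,\ l\not\equiv k}\operatorname{sgn}(k-l)\sqrt{w_{kl}}\,u_l,\tag{4.2}$$
$$\sum_{i=r}^k\sum_{l>k}(-1)^{l-i-1}b_{il}=\frac{m+1}{4r},\tag{4.3}$$
$$A\psi_k=\Big(r^2-\tfrac14-4r^2\sum_{l\ne k}(-1)^{l-k}w_{kl}\Big)\psi_k-8r^2\sum_{l\equiv k,\,l\ne k}w_{kl}\psi_l.\tag{4.4}$$

*Proof.* All the functions $\psi_l^{(r)}$ vanish at $\pm\frac12$, and $(xf')^{(r)}=xf^{(r+1)}+rf^{(r)}$. Eq. (2.2) and integration by parts therefore give
$$\mu_l\langle\psi_k',\psi_l\rangle+\mu_k\langle\psi_k,\psi_l'\rangle=0,\qquad\mu_l\langle x\psi_k',\psi_l\rangle+\mu_k\langle\psi_k,x\psi_l'\rangle=(2r-1)\mu_k\mathbf 1_{k=l}.$$
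Without the factors $\mu_l$ and $\mu_k$, the two left-hand sides equal $2v_kv_l\mathbf 1_{k\not\equiv l}$ and $v_kv_l\mathbf 1_{k\equiv l}-\mathbf 1_{k=l}$. Solving these equations gives $v_k^2=2r$ and (4.1). Eq. (4.2) follows from $\langle u_k',u_l\rangle=\sqrt{\mu_l/\mu_k}\,\langle\psi_k',\psi_l\rangle$.

The series (4.1) expand smooth functions, so they converge in the form domain $\mathrm H^r$, hence uniformly. Their left-hand sides agree at $x=\frac12$. Consequently
$$\sum_{j\ne k}(-1)^{j-k}v_j^2\tau_{kj}=\tfrac12-r.\tag{4.5}$$
Since $\sum_{j<k}(-1)^{j-k}v_j^2=-r$, this reads $\sum_{j\ne k}(-1)^{j-k}\operatorname{sgn}(k-j)b_{kj}=1/(4r)$. Add these relations for the indices $r,\dots,k$. The internal pairs cancel, and (4.3) remains.

Finally, apply Parseval's identity to $\langle A\psi_k,\psi_l\rangle=\frac14\langle\psi_k',\psi_l'\rangle-\langle x\psi_k',x\psi_l'\rangle$. For $l=k$, the result is
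$$-(r-\tfrac12)^2-2r\sum_{j\ne k}(-1)^{j-k}v_j^2\tau_{kj}^2 .$$
With $\tau_{kj}^2=\tau_{kj}+w_{kj}$ and (4.5), this is the diagonal coefficient in (4.4). For $l\equiv k$, $l\ne k$, $l\ge r$, the result is
$$-2r(r-\tfrac12)-2r\sum_{j\ne k,l}(-1)^{j-k}v_j^2\tau_{kj}\tau_{lj},$$
because $\tau_{kl}+\tau_{lk}=1$. Now $\tau_{kj}\tau_{lj}=\tau_{lk}\tau_{kj}+\tau_{kl}\tau_{lj}$ and $\tau_{kl}\tau_{lk}=-w_{kl}$. By (4.5), the last sum equals $\frac12-r+4rw_{kl}$, which gives $-8r^2w_{kl}$. The other entries vanish, since $A$ is symmetric and preserves parity and polynomial degree. $\square$

The first step is the usual Rellich multiplier argument. Eq. (4.4) and (4.5) are analogous to the inverse-square matrices and sum rules attached to the zeros of classical polynomials [4].

**Lemma 4.2.** *Let $g$ be smooth, positive, decreasing and convex on $(0,\infty)$, and let $(y_i)$ be increasing. If $i_0\le i_1<l_0\le l_1$, then*
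$$\Big|\sum_{i=i_0}^{i_1}\sum_{l=l_0}^{l_1}(-1)^{l-i}g(y_l-y_i)\Big|\le g(y_{l_0}-y_{i_1}).$$

*Proof.* For $y<y_{l_0}$, the sum $\sum_l(-1)^{l-l_0}g(y_l-y)$ lies in $[0,g(y_{l_0}-y)]$. It increases with $y$, because $-g'$ is positive and decreasing. The outer sum is thus alternating with monotone terms. $\square$

**Corollary 4.3.** *For $l>k\ge r$,*
$$\frac{4r\sqrt{q_k}}{1-q_k}\le\pi k,\qquad1+\frac rk\le\frac1{q_k}\le1+\frac{4r}{m+1},\qquad\frac{\mu_l}{\mu_k}\ge\Big(1+\frac{l-k}{2k}\Big)^r.\tag{4.6}$$

*Proof.* The first inequality follows from (4.2) and $\|u_k'\|\le\pi k$. It implies $1/q_k-1\ge(1-q_k)/\sqrt{q_k}\ge r/k$. Lemma 4.2 with $g(s)=1/(e^s-1)$ and $y_i=\log\mu_i$, applied to (4.3), gives $b_{k,k+1}\ge(m+1)/(4r)$. This is the upper bound on $1/q_k$. Lastly, $\prod_{i=k}^{l-1}(1+r/i)=\prod_{s=0}^{r-1}\frac{l+s}{k+s}$, and $k+s\le2k$. $\square$

### 4.2. Local limits

For $l>r$, let $f_l=\psi_{l+1}-\psi_{l-1}$. This function vanishes at both endpoints.

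**Proposition 4.4.** *Let $k\ge r$ and $\eta:=(m+1)/r\to0$. Then $q_l=O(\eta)$ for $r\le l\le k+3$, and*
$$A\psi_k=k(k+1)\psi_k-\frac{m^2}2(\psi_{k-2}+\psi_{k+2})+O\Big(1+m+\frac{m^3}r\Big).\tag{4.7}$$
*If $m\ge1$, one also has*
$$\frac{f_k'}{4k}=\psi_k+O(\eta),\qquad x\psi_k=\frac{\psi_{k-1}+\psi_{k+1}}4+O(\eta).\tag{4.8}$$

The proof, in Appendix A.1, expands (4.3) to second order.

For larger indices, let $\mathcal U$ be the isometry from the complexified $\mathrm L^2(\mathcal X)$ into $\mathrm L^2\big((-\pi,\pi),\frac{d\theta}{2\pi}\big)$ defined by $\mathcal U\psi_{k+j}=e^{\mathrm ij\theta}$. Consider functions $(h_j)$ that depend on $k$. We say that they *have symbol* $s$ if $\mathcal Uh_j\to s(\theta)e^{\mathrm ij\theta}$ in $\mathrm L^2$ for each fixed $j\in\mathbb Z$.

**Lemma 4.5.** *Suppose that $(h_j)$ has a symbol $s$ which is non-zero almost everywhere. Let $h$ depend on $k$, with bounded norm. If $\langle h_j,h\rangle\to0$ for each $j$, then $\langle\psi_{k+j},h\rangle\to0$ for each $j$.*

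*Proof.* For any weak limit point $H$ of $\mathcal Uh$, all Fourier coefficients of $s\overline H\in\mathrm L^1$ vanish. Hence $H=0$. $\square$

The definition and the lemma apply equally to the bases $(P_l)$ and $(u_l)$. A function is called *diffuse* if all its level sets are negligible.

**Proposition 4.6.** *Let $k\to\infty$ and $r/k\to\kappa\in[0,1)$.*

**(a)** *The functions $A\psi_{k+j}/k^2$ have a diffuse symbol.*

**(b)** *The functions $f_{k+j}'/(4k)$ and $xf_{k+j}'/(4k)$ have symbols $Z$ and $XZ$, where $Z$ is bounded and non-zero almost everywhere. If $\kappa=0$, then $X=\frac12-|\theta|/\pi$.*

**(c)** *If $\kappa>0$, then (3.1) has a unique solution $q$, $X=X_q$, and $Z/\sin\theta$ is diffuse. Moreover $u_{k+j}\to0$ weakly for each $j$.*

Appendix A.2 contains the proof. Its main step shows that the numbers $\log\mu_{k+j}$ become equally spaced after rescaling.

## 5. From the free problem to Sobolev kernels

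Section 5.1 shows that the Mercer features are close to the free eigenfunctions. Section 5.2 refines the comparison below the order.

### 5.1. A comparison valid for all orders

Put $\delta_l=d_l$ for $l<r$ and $\delta_l=\mu_l^{-1/2}$ for $l\ge r$, and let $\Delta=\operatorname{diag}(\delta_l)$. The sequence $(\delta_l)$ decreases, by (2.4) and
$$d_{l+1}^2/d_l^2=\frac1{4(2l+1)(2l+3)}.\tag{5.1}$$

**Proposition 5.1.** *For $1\le r\le\infty$, the matrix of $T$ in the basis $(\psi_l)$ is $\Delta G\Delta$, where $\frac49\le G\le\frac{16}9$. Hence $\frac49\delta_k^2\le\lambda_k\le\frac{16}9\delta_k^2$ for every $k$. The coordinates $c_l=\langle\phi_k,\psi_l\rangle$ satisfy*
$$\sum_lc_l^2(\delta_l/\delta_k)^2\le4,\qquad\sum_lc_l^2(\delta_k/\delta_l)^2\le4.\tag{5.2}$$

*Proof.* Let $\mathcal J\gamma(x)=\int_{-1/2}^x\big(\int_{\mathcal X}\gamma-\gamma(y)\big)dy$. This function vanishes at both endpoints, and
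$$\|\mathcal J\gamma\|\le\pi^{-1}\|(\mathcal J\gamma)'\|\le\pi^{-1}\|\gamma\|,\qquad\langle h,\gamma\rangle=\textstyle(\int h)(\int\gamma)+\langle h',\mathcal J\gamma\rangle.\tag{5.3}$$
Since $\beta_l$ is an even unimodal density, $|\mathcal J\beta_l(x)|\le\frac12-|x|$. Thus $\|\mathcal J\beta_l\|^2\le\frac1{12}$.

Define $\Lambda f=(\langle f,\psi_l\rangle/\delta_l)_l$ on $\mathcal H^r$. Its coordinates are $\langle f^{(l)},\beta_l\rangle$ for $l<r$ and $\langle f^{(r)},u_l\rangle$ for $l\ge r$. Replacing the former by $M_l(f)$ defines a unitary map $\Lambda^0:\mathcal H^r\to\ell^2$. Summing the Poincaré inequalities $\|f^{(j)}\|^2\le M_j(f)^2+\pi^{-2}\|f^{(j+1)}\|^2$ and using (5.3), one obtains
$$\|(\Lambda-\Lambda^0)f\|_{\ell^2}^2\le\frac1{12}\sum_{j\le r}\|f^{(j)}\|^2\le\frac{\|f\|_r^2}{12(1-\pi^{-2})}\le\frac{\|f\|_r^2}9 .$$
For $r=\infty$, this is proved for polynomials and extended by density. The embedding of $\mathcal H^r$ in $\mathrm L^2$ is $\Delta\Lambda$. Therefore $T=\Delta G\Delta$ with $G=\Lambda\Lambda^*$, which has the stated bounds. The min-max principle gives the bounds on $\lambda_k$.

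Finally, $\langle G\Delta c,\Delta c\rangle=\lambda_k$ and $G\Delta c=\lambda_k\Delta^{-1}c$. Hence $\|\Delta c\|^2\le\frac94\lambda_k$ and $\|\Delta^{-1}c\|^2\le\frac{16}9\lambda_k^{-1}$, which gives (5.2). $\square$

The entries of $G$ are computed in the ONB of $\mathcal H^r$ defined by $\Lambda^0$. Put $\Gamma_j=\mathcal J^{r-j}\beta_j$ for $j<r$, with $\Gamma_j=0$ if $r=\infty$. Iterating (5.3) gives $\|\Gamma_j\|^2\le\pi^{-2(r-1-j)}/12$ and
$$G_{jl}=\begin{cases}\sum_{n<r}\langle e_{n-j},\beta_j\rangle\langle e_{n-l},\beta_l\rangle+\langle\Gamma_j,\Gamma_l\rangle&j,l<r,\\ \langle\Gamma_j,u_l\rangle&j<r\le l,\\ \mathbf 1_{j=l}&j,l\ge r.\end{cases}\tag{5.4}$$

**Proposition 5.2.** *As $k\to\infty$, one has $\min_\pm\|\phi_k\pm\psi_k\|\to0$, uniformly in $1\le r\le\infty$.*

This is proved in Appendix A.3, by showing that the coupling between the two blocks of $G$ is small compared with the relative gaps.

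### 5.2. Proof of Theorem 3.4

By (2.4) and (5.1), $\delta_{l+1}^2/\delta_l^2\le\frac1{12}$ for $l<r$. For $k<r$, the interval $[\frac49\delta_k^2,\frac{16}9\delta_k^2]$ is therefore disjoint from all the other such intervals. This proves (a) and shows that $\phi_0=\mathbf 1$. The min-max bounds also hold within each parity class, so $\phi_k$ has the parity of $k$.

For $1\le k\le r-3$, Eq. (5.2) then gives
$$1-c_k^2\le4(d_{k+2}/d_k)^2+4(d_k/d_{k-2})^2 .$$
The last term is omitted for $k\le2$, by parity and orthogonality to $\mathbf 1$. By (5.1), $d_{k+2}/d_k\le1/(16k^2)$, and $d_k/d_{k-2}\le1/(10k^2)$ for $k\ge3$. Thus $1-c_k^2\le0.056\,k^{-4}$. Since $\|\phi_k-P_k\|^2=2(1-c_k^2)/(1+c_k)$, (b) follows.

For (c), note that $\beta_j\,dx$ converges to the unit mass at $0$ as $j\to\infty$, and that
$$B(z):=\sum_ne_n(0)z^n=\frac z{2\sinh(z/2)}=1-\frac{z^2}{24}+\cdots .$$
Eq. (5.4) gives $|G_{jl}|\le C\pi^{-|j-l|}$ for $j,l<r$, and $\sum_{l\ge r}G_{jl}^2=\|\Gamma_j\|^2$. After the indices are centered at $k$, each row of $G$ therefore converges in $\ell^2$. The limit matrix is multiplication by $B(z)B(1/z)$ on the unit circle.

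Consider the bounded vectors $a=\Delta c/\delta_k$ and $y=Ga=\lambda_k\delta_k^{-1}\Delta^{-1}c$, centered in the same way. Any joint weak limit has the form
$$a(z)=1+\sum_{j<0}a_jz^j,\qquad y(z)=\sum_{j\ge0}y_jz^j,\qquad y_0=\lim\lambda_k/\delta_k^2 .$$
It satisfies $B(1/z)a(z)=y(z)/B(z)$. Since $B$ and $1/B$ are analytic on the closed unit disc, both sides are constant, and equal to $1$. Hence $y_0=1$, $y_2=-\frac1{24}$ and $a_{-2}=\frac1{24}$.

This gives $\lambda_k\sim d_k^2$. Since $d_{k+2}/d_k\sim d_k/d_{k-2}\sim1/(16k^2)$, it also gives $c_{k\mp2}\sim\pm1/(384k^2)$. By (5.2), the coordinates with $|l-k|\ge4$ have total norm $O(k^{-4})$. Finally $c_k=1+O(k^{-4})$. $\square$

## 6. Extraction of the two transitions

This section proves Theorem 3.1. By Proposition 5.2, $\phi_k$ may be replaced by $\psi_k$. It is enough to prove each statement along some subsequence of any given sequence. We therefore pass to subsequences freely, and assume that either $(k-r)_+=o(r)$ or $r/k\to\kappa<1$.

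### 6.1. Legendre coefficients

There is nothing to prove if $k<r$. The coefficients with $k-n$ odd vanish by parity. Let $k\ge r$ and $t\to t_\infty\in[0,\infty]$. Recall that the eigenvalue $n(n+1)$ of $A$ is at distance at least $2n$ from the others.

*Case $t_\infty=0$.* Eq. (4.7) gives $\|(A-k(k+1))\psi_k\|=o(r)$. Hence $\psi_k=\pm P_k+o(1)$.

*Case $0<t_\infty<\infty$.* For $n=k+i$ with $i$ fixed, put $h_n=\sum_{|j|\le N}J_j(t_\infty)\psi_{n+2j}$. For fixed $j$, Eq. (4.7) becomes
$$r^{-1}(A-n(n+1))\psi_{n+2j}=4j\,\psi_{n+2j}-2t_\infty(\psi_{n+2j-2}+\psi_{n+2j+2})+o(1).$$
Use the recurrence $2jJ_j(t)=t(J_{j-1}(t)+J_{j+1}(t))$, and let $N\to\infty$ slowly enough. Then $\|h_n\|\to1$ and $(A-n(n+1))h_n=o(r)$, so $h_n=\pm P_n+o(1)$.

By (4.8), $\langle xh_n,h_{n+1}\rangle\to\frac14\sum_j(J_j^2+J_jJ_{j-1})=\frac14$. Since $\langle xP_n,P_{n+1}\rangle>0$, the sign does not depend on $i$. Up to this common sign, $\langle\psi_k,P_{k-2j}\rangle\to J_j(t_\infty)$ for each $j$. As $\sum_jJ_j^2=1$, the convergence holds in $\ell^2$.

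*Case $t_\infty=\infty$.* Since $\sup_j|J_j(t)|\to0$, we must show that $\langle\psi_k,P_n\rangle\to0$ for any $n=n(k)$. The functions $(A-n(n+1))\psi_{k+j}$ are orthogonal to $P_n$.

- If $m=o(r)$, divide them by $\max(m^2,|k(k+1)-n(n+1)|)$. By (4.7), along a subsequence, their symbol is a non-trivial combination of $1$ and $\cos2\theta$.
- If $r/k\to\kappa<1$, divide them by $\max(k^2,n(n+1))$. By Proposition 4.6, along a subsequence, their symbol is a non-trivial combination of $1$ and a diffuse function.

Lemma 4.5 applies in both cases. This proves (a).

### 6.2. Correlation with sinusoids

Write $\widehat\psi_k(\omega)=\int\psi_ke^{-\mathrm i\omega x}dx$ and $L=2r\log r/(\pi^2k)$. For fixed $n$, the coefficient $\langle\psi_k,P_n\rangle$ vanishes if $r>n$ and $k>n$, and tends to $0$ for each fixed $r\le n$. Thus $\psi_k\to0$ weakly.

The elements of $\mathcal S$ with bounded frequency form a relatively compact set, so their correlations with $\psi_k$ tend to $0$ uniformly. For large $\omega$, the functions $\cos\omega x$ and $\sin\omega x$ have squared norm $\frac12+O(1/\omega)$. By parity, (b) is therefore equivalent to
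$$\sqrt2\,\sup_{\omega\ge0}|\widehat\psi_k(\omega)|=(1-L)_++o(1).\tag{6.1}$$

**Proposition 6.1.** *Eq. (6.1) holds if $r/k\to0$.*

Appendix A.4 gives the proof. It uses a second-order differential equation in the frequency variable and a Wiener-Hopf factorization.

It remains to treat the case where $r/k$ is bounded below, so that $L\to\infty$. Let $\omega=\omega(k)\ge0$, and suppose first that $k-r\to\infty$. Since $f_{k+j}$ vanishes at the endpoints,
$$\int(f_{k+j}'-\mathrm i\omega f_{k+j})e^{-\mathrm i\omega x}dx=0 .$$
Divide the bracket by $\max(4k,\omega)$. Along a subsequence, its symbol is a non-trivial combination of $Z$ and $\sin\theta$. Here $Z=1$ if $m=o(r)$, by (4.8), and otherwise $Z$ is given by Proposition 4.6. In both cases $Z/\sin\theta$ is diffuse, so Lemma 4.5 gives $\widehat\psi_k(\omega)\to0$.

If $(k-r)_+$ is bounded, then $\psi_k=\pm P_k+o(1)$. The same argument then applies in the Legendre basis, with $Z=1$. Indeed
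$$\sqrt{\tfrac{2n+1}{2n+3}}\,P_{n+1}-\sqrt{\tfrac{2n+1}{2n-1}}\,P_{n-1}$$
vanishes at the endpoints and has derivative $(4n+2)P_n$. This proves (b).

### 6.3. Distribution of the mass

Let $\kappa\ge1$. If $k-r\to\infty$, iterating (4.8) gives $\langle x^p\psi_k,\psi_k\rangle\to\frac1\pi\int_0^\pi(\frac12\cos\theta)^pd\theta$. These are the moments of the arcsine law. If $(k-r)_+$ is bounded, the three-term recurrence of the $P_n$ gives the same limits.

Let $\kappa<1$. The operators $\mathcal Ux\,\mathcal U^*$ have norm at most $\frac12$. By Proposition 4.6, they converge to multiplication by $X$ on each function $Ze^{\mathrm ij\theta}$. These functions span a dense subspace, so the convergence is strong. Hence $\langle x^p\psi_k,\psi_k\rangle\to\frac1\pi\int_0^\pi X^pd\theta$ for every $p$. This proves (c). $\square$

## 7. Conclusion

The aim of this work was to relate the cosine features of order one to the Legendre-like features observed at higher orders. Both belong to a single asymptotic picture. For large $k$, the features remain close to Legendre polynomials up to the index $r+o(\sqrt r)$. They become correlated with a sinusoid past the index $2\pi^{-2}r\log r$, and are asymptotically sinusoidal when $k/(r\log r)\to\infty$. The limit kernel stays in the Legendre regime, with eigenvalues equivalent to $(k!)^2/((2k)!(2k+1)!)$.

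These results do not give closed forms at a fixed index. Theorem 3.1 also comes without a convergence rate, because its proof uses compactness. Rates and pointwise estimates are left for future work.

## Appendix A. Proofs

### A.1. Proof of Proposition 4.4

The first inequality in (4.6) gives $q_l\le\frac13$ for $r\le l\le1.05\,r$. By (4.3) and Lemma 4.2, for $r\le l\le k+3$,
$$\frac{l-r+1}{4r}\ge b_{l,l+1}-b_{l,l+2}-b_{l-1,l+1}\ge\frac13b_{l,l+1}.$$
Hence $q_l=O(\eta)$ in this range. The last inequality in (4.6) gives $\sum_{l\ge i}\mu_i/\mu_l=O(1)$ for $r\le i\le k+4$. Therefore
$$\sum_{|l-i|\ge d}b_{il}=O(\eta^d)\qquad(|i-k|\le1,\ d\in\{1,3\}).\tag{A.1}$$

Applying Lemma 4.2 to the three remaining rectangles in (4.3) gives
$$b_{l,l+1}-b_{l,l+2}-b_{l-1,l+1}=\frac{l-r+1}{4r}+O(\eta^3)\qquad(r\le l\le k+1).$$
Put $a=m/(4r)$ and $\rho=\eta/r+\eta^3$, and set $q_l=0$ for $l<r$. A first use of this relation gives $q_l=a+O(1/r+\eta^2)$ for $k-2\le l\le k+1$. A second use gives
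$$b_{k,k+1}=\frac{m+1}{4r}+2a^2+O(\rho),\qquad b_{k-1,k}=\frac m{4r}+2a^2+O(\rho).$$
Also $w_{k,k\pm2}=a^2+O(\rho)$. Since $w=b+b^2$, it follows that
$$-\sum_{l\ne k}(-1)^{l-k}w_{kl}=\frac{2m+1}{4r}+4a^2+O(\rho).$$
Substitution in (4.4), together with (A.1), proves (4.7).

Finally, (4.1) and (A.1) give $f_k'=4r\psi_k+O(r\eta)$ and $xf_k'=r(\psi_{k+1}+\psi_{k-1})+O(r\eta)$. These imply (4.8). $\square$

### A.2. Proof of Proposition 4.6

For $\kappa>0$, let $g_\kappa(s)=\kappa/(e^{\kappa s}-1)$, and let $g_0(s)=1/s$. Put $w_\kappa=-g_\kappa'$. Both functions satisfy the assumptions of Lemma 4.2, with $g_\kappa(s)\le1/s$ and $w_\kappa(s)\le1/s^2$.

**Step 1: a limit equation.** Let $y_j=\varepsilon^{-1}\log(\mu_{k+j}/\mu_k)$, so that $\varepsilon b_{k+i,k+l}=g_\varepsilon(y_l-y_i)$ for $i<l$. By (4.6), along a subsequence, every gap $y_{j+1}-y_j$ converges to some $h_j\in[\log2,4/(1-\kappa)]$.

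For any sequence $h$ with values in a compact interval of $(0,\infty)$, let $y$ be a sequence with gaps $h$, and define
$$\Phi_j^N(h)=\sum_{-N<i\le j<l\le N}(-1)^{l-i-1}g_\kappa(y_l-y_i).$$
By Lemma 4.2, $\Phi^N_j$ has a limit $\Phi_j$ as $N\to\infty$. The same lemma shows that truncating $\varepsilon$ times (4.3) to this window costs $O(1/N)$ in the limit. Hence the limiting gaps satisfy
$$\Phi_j(h)=(1-\kappa)/4\qquad(j\in\mathbb Z).\tag{A.2}$$

**Step 2: coercivity.** Let $H^N_{jn}=-\partial\Phi_j^N/\partial h_n$ for $|j|,|n|<N$. By Lemma 4.2, these entries converge as $N\to\infty$ and satisfy $|H^N_{jn}|\le C(1+|j-n|)^{-2}$. We claim that $H^N\ge1/C$, where $C$ depends only on the compact interval containing the gaps. The bound will be uniform in $\kappa\in(0,1]$, so the case $\kappa=0$ follows by continuity.

If $\eta_j=z_{j+1}-z_j$, then
$$\langle H^N\eta,\eta\rangle=\sum_{-N<i<l\le N}(-1)^{l-i-1}w_\kappa(y_l-y_i)(z_l-z_i)^2 .$$
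By Cauchy's determinant formula, this is the second derivative of $\log|\det Q|$ in the direction $z$, where
$$Q_{il}=\frac1{2\sinh(\kappa(y_i-y_l)/2)}\qquad(i\text{ odd},\ l\text{ even},\ -N<i,l\le N).$$

Put $\nu_i=e^{\kappa y_i}$ and $\alpha_i=\prod_{n\ne i}|\nu_i-\nu_n|^{(-1)^{n-i-1}}$, the product running over the window. Up to positive diagonal factors on both sides, $Q$ equals the matrix
$$O_{il}=\frac{\sqrt{\alpha_i\alpha_l}}{\nu_i-\nu_l}.$$
This matrix is orthogonal, a standard fact about interlacing points (see [7]). Indeed, the function
$$\frac{\prod_{l\text{ even}}(\nu-\nu_l)}{\prod_{i\text{ odd}}(\nu-\nu_i)}=1\pm\sum_{i\text{ odd}}\frac{\alpha_i}{\nu-\nu_i}$$
vanishes at each $\nu_l$, with derivative of modulus $1/\alpha_l$. These two facts say that the columns of $O$ are orthonormal.

Let $D_{il}$ be the directional derivative of $\log|Q_{il}|$. Its own derivative is $D'_{il}=w_\kappa(|y_l-y_i|)(z_l-z_i)^2$. With $\circ$ denoting the entrywise product,
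$$(\log|\det Q|)''=\sum O_{il}^2(D_{il}^2+D'_{il})-\operatorname{tr}\big((O^{\mathsf T}(O\circ D))^2\big)\ge\sum O_{il}^2D'_{il},$$
because $\operatorname{tr}(M^2)\le\operatorname{tr}(M^{\mathsf T}M)$ for a real matrix $M$.

The squared entry of $O$ joining $i$ and $i+1$ is
$$\prod_{n\ne i,i+1}\Big|\frac{\nu_i-\nu_n}{\nu_{i+1}-\nu_n}\Big|^{(-1)^{n-i-1}}\ge\frac{\nu_i-\nu_{i-1}}{\nu_{i+1}-\nu_{i-1}}\cdot\frac{\nu_{i+2}-\nu_{i+1}}{\nu_{i+2}-\nu_i}\ge\frac1C .$$
The first inequality holds because the product on each side alternates over monotone ratios. A factor is omitted at an end of the window. Keeping only these adjacent entries proves the claim.

**Step 3: uniqueness.** Let $h$ and $\tilde h$ solve (A.2), with values in a compact interval of $(0,\infty)$, and put $\eta=h-\tilde h$. Integrate $H^N$ along the segment between them and let $N\to\infty$. This gives a matrix $H$ with
$$H\eta=0,\qquad|H_{jn}|\le C(1+|j-n|)^{-2},\qquad H\ge1/C\ \text{ on }\ell^2 .$$
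Since $\eta$ is only bounded, we conjugate by a slowly varying weight, in the spirit of [8]. Let $\rho_j=(1+s|j|)^{-3/4}$ with $s>0$. The matrix $(\rho_jH_{jn}/\rho_n)$ annihilates $\rho\eta\in\ell^2$. Its distance to $H$ in operator norm is at most
$$C\sum_{d\ge1}d^{-2}\big((1+sd)^{3/4}-1\big),$$
which tends to $0$ with $s$. Hence $\eta=0$.

The system (A.2) is shift invariant, so its solution is a constant, still denoted by $h$. The gaps thus converge along the whole sequence. For $\kappa>0$ and $q=e^{-\kappa h}$, Eq. (A.2) is exactly (3.1). This proves existence and uniqueness of $q$.

**Step 4: the symbols.** By (4.6), $\varepsilon b_{k+j,l}$ and $\varepsilon^2w_{k+j,l}$ are $O(1/|l-k-j|)$ for fixed $j$. These rows therefore converge in $\ell^2$. The diagonal term in (4.4), divided by $k^2$, converges by the alternating series bound, with a limit independent of $j$. The symbol in (a) is thus
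$$\text{const}-16\sum_{d\ge2\text{ even}}w_\kappa(dh)\cos d\theta .$$
It is even, and it is analytic and non-constant on $(0,\pi)$. For $\kappa=0$, it is a quadratic polynomial there. So it is diffuse.

Let $S_1$ and $S_0$ be the sums of $g_\kappa(dh)\sin d\theta$ over the odd and the even integers $d\ge1$, respectively. Inserting $\tau_{kl}=\mathbf 1_{l<k}+\operatorname{sgn}(k-l)b_{kl}$ in (4.1) gives
$$Z=\kappa+4S_1\sin\theta,\qquad2XZ=\kappa\cos\theta+4S_0\sin\theta .$$
For $\kappa=0$ and $0<\theta<\pi$, one has $S_1=\pi/(4h)$ and $S_0=(\pi-2\theta)/(4h)$. For $\kappa>0$, the Fourier series of $\operatorname{ns}$ and of $\vartheta_1'/\vartheta_1$ [13, §22.11 and §20.5] give
$$\frac Z{\kappa\sin\theta}=\frac{\vartheta_1'(0)\vartheta_4(\theta)}{\vartheta_4(0)\vartheta_1(\theta)},\qquad\frac{2XZ}{\kappa\sin\theta}=\frac{\vartheta_1'(\theta)}{\vartheta_1(\theta)}.$$
All the claims on $Z$ and $X$ follow.

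Finally, let $\kappa>0$. Then $r\ge2$ eventually, and (4.6) gives $w_{k+j,l}=O(|l-k-j|^{-2})$. By (4.2), the functions $u_{k+j}'/k$ have, in the basis $(u_l)$, the non-zero analytic symbol
$$-8\mathrm i\sum_{d\ge1\text{ odd}}\sqrt{w_\kappa(dh)}\,\sin d\theta .$$
For fixed smooth $f$, one has $\langle u_{k+j}',f\rangle/k=-\langle u_{k+j},f'\rangle/k\to0$. Lemma 4.5 gives $u_{k+j}\to0$ weakly. $\square$

### A.3. Proof of Proposition 5.2

Suppose first that $(k-r)_+=o(r)$. Then $\delta_{k+1}/\delta_k$ and $\delta_k/\delta_{k-1}$ tend to $0$, by (2.4), (5.1) and Proposition 4.4. Eq. (5.2) gives $c_k^2\to1$.

We may therefore assume that $\varepsilon=r/k\to\kappa<1$. Let $R=(G_{jl})_{j<r\le l}$, and let $\rho_l$ be the norm of its column $l$. By (5.4),
$$\sum_l\rho_l^2=\sum_j\|\Gamma_j\|^2\le\tfrac1{10}.$$

**Step 1: the coupling is small.** Put $\mathcal N=\{l:\mu_k/2<\mu_l<2\mu_k\}$. We show that
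$$\sum_{l\in\mathcal N}\rho_l^2=o(\varepsilon).\tag{A.3}$$

If $\kappa>0$, then $|l-k|$ is bounded on $\mathcal N$, by (4.6). The functions $\Gamma_j$ vanish at the endpoints and have total variation at most $2$, so they lie in a fixed compact subset of $\mathrm L^2$. Their norms decay geometrically in $r-j$. The weak convergence in Proposition 4.6(c) then gives (A.3).

If $\kappa=0$, then $\xi_l\ge k$ on $\mathcal N$ for large $k$, by (2.3). Extend $\gamma\in\mathrm H_0^1(\mathcal X)$ by zero. Let $\tilde\gamma$ be the convolution of $\gamma(\cdot/(1-2\varepsilon))$ with $r$ copies of the uniform density on $[-1/k,1/k]$. Then $\tilde\gamma\in\mathrm H_0^r(\mathcal X)$, and
$$\|\tilde\gamma^{(r)}\|\le Ck^{r-1}\|\gamma'\|,\qquad\|\gamma-\tilde\gamma\|\le\frac Ck\big(r\|x\gamma'\|+\sqrt r\,\|\gamma'\|\big).$$
The two terms of the last bound come from the dilation and from the convolution, whose variance is at most $r/k^2$. Since $\sum_l\mu_l\langle\tilde\gamma,u_l\rangle^2=\|\tilde\gamma^{(r)}\|^2$,
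$$\sum_{l\in\mathcal N}\langle\gamma,u_l\rangle^2\le\frac C{k^2}\big(r^2\|x\gamma'\|^2+r\|\gamma'\|^2\big).$$
Now $\Gamma_{r-1}'=1-\beta_{r-1}$, with $\beta_{r-1}\le2r-1$ and $\int x^2\beta_{r-1}=1/(8r+4)$. Thus $\|\Gamma_{r-1}'\|^2\le2r$ and $\|x\Gamma_{r-1}'\|\le1$. For $j<r-1$, Eq. (5.3) gives $\|\Gamma_j'\|\le\pi^{-(r-2-j)}$. Summing over $j$ bounds the left side of (A.3) by $C\varepsilon^2$.

**Step 2: the eigenvalue.** Since $\|f\|_r\ge\|f^{(r)}\|$, the min-max principle gives $\lambda_k\le1/\mu_k$. By (4.6), $\delta_k/\delta_{r-1}\to0$. So, for large $k$ and $0<\lambda\le1/\mu_k$, the block of $G-\lambda\Delta^{-2}$ with indices below $r$ is at least $\frac13$. Its inverse $S_\lambda$ satisfies $0\le S_\lambda\le3$.

Fix $s\in(0,1)$ and take $\lambda=(1-s\varepsilon)/\mu_k$. On the indices at most $k$, the Schur complement of this block is $\operatorname{diag}(1-\lambda\mu_l)-R^*S_\lambda R$. It is positive definite for large $k$, because
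$$3\sum_{r\le l\le k}\frac{\rho_l^2}{1-\lambda\mu_l}\le\frac35+o(1)<1 .$$
Hence $T-\lambda$ is positive on a space of dimension $k+1$, and $\lambda_k>\lambda$. As $s$ is arbitrary, $\lambda_k\mu_k=1-o(\varepsilon)$.

**Step 3: the eigenfunction.** Let $\lambda=\lambda_k$ and $a=(\delta_lc_l)_{l\ge r}$. Eliminating the coordinates below $r$ from the eigenvalue equation gives
$$(1-\lambda\mu_l)a_l=(R^*S_\lambda Ra)_l .$$
For large $k$, one has $|1-\lambda\mu_l|\ge\frac12$ outside $\mathcal N$. By (4.6) and Step 2, one has $|1-\lambda\mu_l|\ge\varepsilon/C$ on $\mathcal N\setminus\{k\}$. Therefore
$$\|Ra\|\le\rho_k|a_k|+3\|Ra\|\sum_{l\ne k}\frac{\rho_l^2}{|1-\lambda\mu_l|}\le\rho_k\delta_k+\big(\tfrac35+o(1)\big)\|Ra\| .$$
So $\|Ra\|\le3\rho_k\delta_k$. For $l\ge r$, $l\ne k$, this gives
$$|c_l|\le9\rho_k\rho_l\frac{\sqrt{\mu_l/\mu_k}}{|1-\lambda\mu_l|}.$$
The fraction is at most $C$ outside $\mathcal N$ and at most $C/\varepsilon$ on $\mathcal N\setminus\{k\}$. By (A.3), the squares of these coordinates add up to $o(1)$. By (5.2), the coordinates below $r$ contribute at most $4\delta_k^2/\delta_{r-1}^2=o(1)$. Hence $c_k^2\to1$. $\square$

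### A.4. Proof of Proposition 6.1

The index $k$ is dropped. By (2.3), $\xi\sim\pi k$, so $\xi/r\to\infty$. We may assume that $L\to L_\infty\in[0,\infty]$.

Let $F(z)$ be $\int u\cos(zx)\,dx$ or $\int u\sin(zx)\,dx$, according to the parity of $u$. The function $\Psi(z)=(z/\xi)^rF(z)$ equals $\widehat\psi(z)$ up to a constant of modulus one. Its real translates form a normal family, and their limits belong to $\mathrm L^2(\mathbb R)$ by Fatou's lemma.

Put $\sigma(z)=z^{2r}-\mu$. Integrating the clamped equation by parts gives
$$E:=\sigma F=E_++E_-,\qquad E_\pm(z)=p_\pm(z)e^{\pm\mathrm iz/2}.$$
The polynomials $p_\pm$ have degree $r-1$ and conjugate coefficients, and $E_-(z)=\pm E_+(-z)$. The leading coefficient $p$ of $p_+$ satisfies $|p|=|u^{(r)}(\frac12)|=\sqrt{2r\mu}$. The vanishing of $E$ at the roots of $\sigma$ is a rational interpolation problem for the exponential, of the kind studied in [5] for smaller nodes.

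**Step 1: a second-order equation.** We use the Wronskian argument familiar from Padé approximation. The functions
$$W=E_-E'-E_-'E,\qquad V=E_-'E''-E_-''E'$$
are even polynomials of degree at most $2r-2$, and
$$WE''-W'E'+VE=0.\tag{A.4}$$
For $0\le j<r$, let $W_j$ and $V_j$ be their coefficients of $z^{2r-2-2j}$. Put $N=2r$, $\alpha_j=\|u^{(j)}\|^2$, $\nu_j=\|(xu)^{(j)}\|^2$ and $\alpha_{-1}=\alpha_{r-1}/\mu\le\xi^{-2}$. We claim that
$$W_j=\mathrm iN\mu\,\alpha_j,\qquad V_j=\mathrm iN\mu\big(3\nu_j+O(r^2\alpha_{j-1})\big).\tag{A.5}$$

By Plancherel, $2\pi\alpha_j=\int_{\mathbb R}z^{2j}F^2$ and $2\pi\nu_j=\int_{\mathbb R}z^{2j}(F')^2$. Move the line of integration above all the roots $\zeta$ of $\sigma$. Split one factor according to $F=E_+/\sigma+E_-/\sigma$. Close the contour upward for the first part and downward for the second. Each integrand is $O(|z|^{-2})$ in the corresponding half-plane.

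At a root $\zeta$, put $U_n=\sigma'(\zeta)E_-(\zeta)\zeta^nF^{(n)}(\zeta)$. Since $\sigma'(\zeta)=N\mu/\zeta$, the residue theorem gives
$$\sum_\zeta\zeta^{2j+2}U_0=\mathrm i(N\mu)^2\alpha_j,\qquad\sum_\zeta\zeta^{2j}(2jU_1+U_2)=-\mathrm i(N\mu)^2\nu_j .$$
Differentiating $E=\sigma F$ gives, at each root,
$$W=U_0,\qquad\zeta W'=(N-1)U_0+2U_1,$$
$$\zeta^2(W''-V)=(N-1)(N-2)U_0+3(N-1)U_1+3U_2 .$$
Thus $\zeta^2V=-3(2jU_1+U_2)+\widetilde W(\zeta)$, where $\widetilde W$ is obtained by multiplying each coefficient of $W$ by a factor $O(r^2)$. Now $\sum_\zeta\zeta^{2j+2}W(\zeta)=N\mu W_j$, and likewise for $V$ and $\widetilde W$. Also $\sum_\zeta\widetilde W(\zeta)=N\widetilde W_{r-1}$. This proves (A.5).

Since $\nu_j\le\alpha_j/2+2j^2\alpha_{j-1}$, Eq. (A.5) gives, for $\omega>0$,
$$\sum_j|W_j|\omega^{2r-2-2j}=|W(\omega)|,\qquad\sum_j|V_j|\omega^{2r-2-2j}\le C|W(\omega)|\Big(1+\frac{r^2}{\omega^2}+\frac{r^2}{\xi^2}\Big).$$
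Suppose that $\omega/r\to\infty$. Then $(1+s/\omega)^d\to1$ uniformly for $0\le d\le2r$ and bounded complex $s$. Evaluate (A.4) at $\omega+s$ and divide by $W(\omega)$. Along a subsequence, the three coefficients tend to $1$, $0$ and a constant $\gamma$. This proves the following statement.

> **(∗)** If $\omega/r\to\infty$, any locally uniform limit $y$ of scalar multiples of $E(\omega+\cdot)$ satisfies $y''+\gamma y=0$ for some constant $\gamma$.

**Step 2: frequencies away from $\xi$.** Let $\omega\ge0$ with $|\omega-\xi|\to\infty$. If $\omega/\xi\to0$, then $|\Psi(\omega)|\le\omega/\xi\to0$. Otherwise we may assume that $\omega/r\to\infty$. For bounded $s$,
$$\Big|\frac{\sigma(\omega+s)}{\sigma(\omega)}-1\Big|\le\frac{Cr/\omega}{|1-(\xi/\omega)^{2r}|}\le C'\Big(\frac r\omega+\frac1{|\omega-\xi|}\Big)\to0 .$$
So (∗) applies to every limit of $\Psi(\omega+\cdot)$. Such a limit is square integrable, hence zero.

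It remains to consider $\omega=\xi+O(1)$. Along a subsequence, $\Psi(\xi+\cdot)$ and $F(\xi+\cdot)$ have a common limit $Y$, and it suffices to prove that
$$\sqrt2\,\sup_{\mathbb R}|Y|=(1-L_\infty)_+ .\tag{A.6}$$
Since $E(\xi+s)/\sigma'(\xi)\to sY(s)$, statement (∗) applies to $sY(s)$. This function vanishes at $0$, and $Y\in\mathrm L^2(\mathbb R)$. Hence $Y(s)=Y_0\sin(x_0s)/s$, with $Y_0$ constant and $x_0\ge0$.

**Step 3: the case $L_\infty\ge1$.** For $0<j<r$, let $\zeta_j=\xi e^{\mathrm i\pi j/r}$. Put $\sigma_-=\prod_j(z-\zeta_j)$ and $\sigma_+=\prod_j(z-\overline{\zeta_j})$. On the real line, $|\sigma_+(z)|^2=\sum_{j<r}z^{2j}\xi^{2r-2-2j}$. Moreover
$$\frac1{\xi-\overline{\zeta_j}}=\frac1{2\xi}\Big(1-\mathrm i\cot\frac{\pi j}{2r}\Big),\qquad\sum_{0<j<r}\cot\frac{\pi j}{2r}=\frac{2r}\pi\log r+O(r),$$
and $\sum_j|\xi-\zeta_j|^{-2}=O(r^2/\xi^2)$. For bounded $s$, it follows that
$$\frac{\sigma_+(\xi+s)}{\sigma_+(\xi)}=e^{-\mathrm iL's/2+o(1)},\qquad L':=\frac{2r\log r}{\pi\xi}\to L_\infty.\tag{A.7}$$

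The function $F\sigma_+/\sigma_+(\xi)$ is the Fourier transform of a function supported in $\mathcal X$. The squared norm of that function is $r^{-1}\sum_{j<r}\alpha_j\xi^{-2j}\le1$, by (2.3). The transform is therefore bounded by $e^{y/2}$ at $\xi+\mathrm iy$, for $y>0$.

If $L_\infty\ge1$, then (A.7) gives $|Y(\mathrm iy)|\le1$ for all $y>0$. But $|Y(\mathrm iy)|=|Y_0|\sinh(x_0y)/y$. This forces $Y=0$, and (A.6) holds.

**Step 4: the case $L_\infty<1$.** Let $R_j$ be the residue of $e^{\mathrm iz}\sigma_+/\sigma_-$ at $\zeta_j$. We first show that
$$\eta:=\sum_{0<j<r}\frac{|R_j|}{\operatorname{Im}\zeta_j}\to0 .$$
By symmetry, it is enough to consider $j\le r/2$. Put $s_n=\sin(\pi n/2r)$, so that $s_n\ge n/r$ for $n\le r$ and $\operatorname{Im}\zeta_j\ge\xi s_j$. Then
$$|R_j|=2\xi e^{-\operatorname{Im}\zeta_j}\frac{\prod_{n=j+1}^{j+r-1}s_n}{\prod_{n=1}^{j-1}s_n\prod_{n=1}^{r-1-j}s_n}.$$
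Cancel the common factors and bound the remaining factors of the numerator by $1$. This gives
$$\frac{|R_j|}{\operatorname{Im}\zeta_j}\le2e^{-\xi\sin(\pi j/r)}\Big(\frac{r^j}{j!}\Big)^2 .$$

Choose $\delta\in(0,\frac12)$ with $\sin(\pi\delta)/(\pi\delta)>L_\infty$. For $j\le\delta r$, use $r^{2j}=e^{L'\pi\xi j/r}$. For $j>\delta r$, use $r^j/j!\le(e/\delta)^j$ and $\sin(\pi j/r)\ge2j/r$. In both ranges the bound is at most $2e^{-j\xi/(Cr)}$ for large $k$, with $C$ depending only on $L_\infty$ and $\delta$. Hence $\eta\to0$.

Let $a=p_+/\sigma_+$, which is bounded in the closed upper half-plane. Since $E(\zeta_j)=0$, partial fractions give
$$\overline{a(\bar z)}=\frac{p_-(z)}{\sigma_-(z)}=\bar p-\sum_j\frac{R_j\,a(\zeta_j)}{z-\zeta_j}.$$
Taking $\operatorname{Im}z\le0$ shows that $\sup|a-p|\le\eta\sup|a|$ over the closed upper half-plane. Thus $p_+=p\,\sigma_+(1+o(1))$ uniformly on $\mathbb R$.

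Finally, $2|p\,\sigma_+(\xi)|/\sigma'(\xi)=\sqrt2$. From $E=2\operatorname{Re}E_+$ and (A.7), for real $s$,
$$sY(s)=\sqrt2\cos\big((1-L_\infty)s/2+\theta_0\big)$$
with some constant $\theta_0$. The left side vanishes at $0$, so
$$Y(s)=\pm\sqrt2\,\frac{\sin\big((1-L_\infty)s/2\big)}s .$$
This proves (A.6). $\square$
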